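# Worst-Case Conservatism of LMI Tests for Quadratic Output Feedback Barrier Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Tanaka certify output feedback barrier pairs for uncertain MIMO plants through two relaxations. They enclose the inverse of an uncertain output matrix in an affine family, and they apply the S-procedure with diagonal multipliers. We bound what each step loses against all quadratic barrier functions and strictly proper linear controllers. The parameters are real and non-repeated, and loss is measured by a common scale factor on the parameter and disturbance bounds. On the enclosed model, the S-procedure loses at most a factor $\pi$. For $n_y$ outputs, the best diagonal enclosure centered at the nominal inverse loses a factor $O(n_y^{1/4})$, and an explicit family of plants shows that this exponent is exact. Keeping the inverse exact adds one feedthrough block and reduces the total loss to at most $10$ in every dimension. This constant bound relies on the output injection form of the plant. For general disturbance-free cascades of $N$ uncertain stages with a fixed quadratic barrier function, the worst-case loss of the same test is $(2/\pi+o(1))N$.

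## I. Introduction

When a safety controller is designed through linear matrix inequalities (LMIs), infeasibility is ambiguous. The plant may admit no controller of the desired kind, or a relaxation may have discarded one. A designer who must choose between better hardware and a better test needs to know how large the second effect can be.

He and Tanaka [1] construct barrier pairs for uncertain MIMO plants in output injection canonical form. The dynamics of these plants contain one uncertain matrix multiplied by the inverse of another. Their method encloses the inverse in an affine family and then applies the S-procedure to the resulting product. This paper determines, up to absolute constants, how much any other quadratic barrier pair with a strictly proper linear controller can gain over that method in the worst case.

### A. Related Works

The closest result is the matrix cube theorem of Ben-Tal and Nemirovski [2]. It shows that diagonal multipliers lose at most $\pi/2$ in a Lyapunov inequality whose system matrix is *affine* in non-repeated real parameters. Later work covers other uncertainty blocks [3], proves the constants sharp [4], and treats more general norms [5]. These results assume affine dependence. The related approximation guarantees for Lipschitz constants of neural networks in [6] concern one uncertain layer.

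For rational dependence, there are convergent hierarchies of relaxations and ways to verify exactness after solving [7], [8]. These do not bound the loss of the basic test in advance. A general constant bound should not be expected, since the gap between the complex structured singular value and its scaled upper bound is unbounded [9]. The inversion step of [1] refers to El Ghaoui's approximate inverses [10]. We know of no earlier bound on the safety margin lost in that step.

Several proof ideas are borrowed. Gaussian rounding follows [2]. The constant $\pi/(4-\pi)$ in Lemma 3 comes from Grothendieck's original argument, as presented in [15]. The random sign test in Proposition 4 follows the pattern of Gordon and Lewis [16]. Proposition 3 uses dimension reduction as in [17], and a variational version of the conditioning arguments in [18], [19]. The accumulation of phase in Section VI-B is familiar from the secant condition [20].

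### B. Contributions

Throughout, barrier functions are quadratic, controllers are linear and strictly proper, and parameters are real and non-repeated.

1. The LMI of [1] is within a factor $\pi$ of the true barrier condition for the enclosed model. An LMI that keeps the inverse exact is within a factor $10$ for the original plant (Proposition 1). Neither constant depends on the number of states, outputs, parameters or disturbances.
2. With the best centered diagonal enclosure, the method of [1] loses at most $100\,n_y^{1/4}$ (Proposition 2). For $n_y=3\cdot2^j$, there are plants on which every such enclosure loses at least $n_y^{1/4}/12$, even against the exact LMI (Proposition 4).
3. For disturbance-free cascades of $N$ uncertain stages of arbitrary width and a fixed barrier function, the worst-case loss is at most $3N$ and is asymptotic to $2N/\pi$ (Proposition 3).

## II. Preliminaries

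This section recalls the plant model and barrier pairs of [1], and then defines the margins to be compared.

### A. Notations

We write $|\cdot|$ for the Euclidean norm and $\|x\|_P=\sqrt{x^\top Px}$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The symmetric and skew parts of a matrix are $\operatorname{sym}$ and $\operatorname{skew}$. All Gaussian vectors are centered. We use three classical inequalities.

- **Šidák [12].** Jointly Gaussian scalars satisfy $\Pr(|a|\le s,|b|\le t)\ge\Pr(|a|\le s)\Pr(|b|\le t)$. In particular, $\mathbb E|a||b|\ge2/\pi$ when both are standard.
- **Khintchine [13].** A uniformly random sign vector $\sigma$ satisfies $|a|/\sqrt2\le\mathbb E|a^\top\sigma|\le|a|$.
- **Grothendieck [14].** With $K=1.783$, vectors in the unit ball of a real Hilbert space satisfy $\sum a_{ij}\langle u_i,v_j\rangle\le K\max_{\sigma_i,\tau_j=\pm1}\sum a_{ij}\sigma_i\tau_j$ for every real matrix $(a_{ij})$.

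### B. State Model

The plant of [1] is
$$\dot x_p=\bar Ax_p+\Theta_yz+\Theta_uu+w,\qquad z=\Theta_c\bar Cx_p,\qquad y=z+v,\tag{1}$$
with $y\in\mathbb R^{n_y}$. The matrix $\bar A$ is block diagonal with lower shift blocks, and $\bar C$ selects the last state of each block. Hence
$$\bar C\bar C^\top=I,\qquad \bar A\bar C^\top=0.\tag{2}$$
The uncertain matrices are
$$[\Theta_u\ \ \Theta_y]=[A_u\ \ A_y]+B_h\Delta_h[C_u\ \ C_y],\qquad \Theta_c^{-1}=\Theta_a=A_a+B_a\Delta_aC_a,$$
where $A_a$ is nonsingular and $\Delta_h,\Delta_a$ are diagonal with independent real entries $\delta_i$. Put $d=(w,v)$. At *level* $s>0$, the admissible values are $|\delta_i|\le s$ and $|d_j|\le s\bar d_j$. Components with $\bar d_j=0$ are omitted.

The controller $\Sigma_k$ is $\dot x_k=A_kx_k+B_ky$, $u=C_kx_k$, and may have any order. With $x=(x_p,x_k)$ and $p_i=\delta_iq_i$, the closed loop is
$$\begin{aligned}\dot x_p&=\bar Ax_p+A_yz+A_uC_kx_k+B_hp_h+w,\\ \dot x_k&=A_kx_k+B_k(z+v),\qquad q_h=C_uC_kx_k+C_yz.\end{aligned}\tag{3}$$
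The *exact model* completes (3) with
$$z=A_a^{-1}(\bar Cx_p-B_ap_a),\qquad q_a=C_az.\tag{4}$$
An *enclosed model* instead uses $\Theta_c=A_a^{-1}+B_c\Delta_cC_c$ with $\Delta_c$ diagonal, so that
$$z=A_a^{-1}\bar Cx_p+B_cp_c,\qquad q_c=C_c\bar Cx_p.\tag{5}$$
The enclosure is *valid at level $s$* if every $\Theta_a$ admissible at that level has an inverse of this form with $\|\Delta_c\|\le s$. In [1], $\Delta_c$ has the size of $\Delta_a$. We allow any size.

### C. Barrier Pairs

Fix a residual level $0<\varepsilon<1$, a state constraint set $\mathcal X_s$ and an input constraint set $\mathcal U$.

**Definition 1.** The pair $(P,\Sigma_k)$, with $P\succ0$, is a *quadratic barrier pair at level $s$* for a model if

- (a) $x^\top P\dot x<0$ whenever $\varepsilon\le\|x\|_P\le1$, for all admissible parameters and disturbances;
- (b) $\|x\|_P\le1$ implies $x_p\in\mathcal X_s$ and $u\in\mathcal U$.

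For the exact model, every admissible $\Theta_a$ must also be nonsingular.

By homogeneity, (a) is equivalent to $x^\top P\dot x<0$ for all $x\ne0$, $|p_i|\le s|q_i|$ and $|d_j|\le s\bar d_j\|x\|_P/\varepsilon$.

A pair *passes the test at level $s$* if it satisfies (b) and, for some $\mu_i,\nu_j\ge0$, the quadratic form
$$2x^\top P\dot x+\sum_i\mu_i(s^2q_i^2-p_i^2)+\sum_j\nu_j\Big(\frac{s^2\bar d_j^2}{\varepsilon^2}x^\top Px-d_j^2\Big)\tag{6}$$
is negative definite in $(x,p,d)$. By strictness, the multipliers can be taken positive.

With (5) and $s=1$, a Schur complement turns (6) into the LMI of [1, Proposition 1]. We call this the *enclosed test*. With (4), we obtain the *exact test*. In the matrices of [1], it amounts to setting $B_c=-A_a^{-1}B_a$ and $C_c=C_aA_a^{-1}$, and placing $-C_aA_a^{-1}B_a$ in the lower right block of $D_{\mathtt{CL}}$. This block contains no controller parameter, so the change of variables of [11] still applies.

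Either test implies (a) for its own model. The exact test also implies nonsingularity. Indeed, if $\Theta_az=0$ with $z\ne0$, then $p_a=\Delta_aC_az$ is nonzero, and (6) is nonnegative at $x=0$, $p_h=0$, $d=0$.

### D. Problem Statement

Let $s^\star$ be the supremum of the levels at which the exact model has a quadratic barrier pair. Let $s_{\rm ex}$ be the supremum of the levels at which some pair passes the exact test. Let $s_{\rm enc}$ be the corresponding supremum for the enclosed test, over all enclosures valid at the level in question. Then $s_{\rm ex},s_{\rm enc}\le s^\star$.

**Problem 1.** Determine how large $s^\star/s_{\rm enc}$ and $s^\star/s_{\rm ex}$ can be.

Sections III and IV give upper bounds, Section V treats general cascades, and Section VI gives the lower bounds.

## III. Conservatism of the Multipliers

We first turn a failed test into a Gaussian vector that satisfies the constraints on average. We then round it to a vector that satisfies enlarged constraints pointwise.

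### A. Gaussian Witnesses

Let $g,h_1,\dots,h_m$ be quadratic forms. A *witness* is a Gaussian vector, not identically zero, with $\mathbb Eg\le0$ and $\mathbb Eh_i\ge0$ for all $i$. The following alternative is standard.

**Lemma 1.** *There are $\mu_i\ge0$ with $g-\sum\mu_ih_i$ positive definite if and only if there is no witness.*

*Proof.* Taking expectations shows that multipliers exclude a witness. If there are no multipliers, separate the convex set $\{g-\sum\mu_ih_i:\mu\ge0\}$ from the open cone of positive definite forms. The separating functional is a nonzero positive semidefinite matrix, and it is the covariance of a witness. ∎

### B. Rounding Two Groups of Channels

**Lemma 2.** *Split the scalar variables $p_i$ into groups $I_1$ and $I_2$. Let $g(\xi,p)$ be a quadratic form with no monomial $p_ip_j$ whose indices lie in the same group. Let $\ell_i$ be vector-valued linear maps, and assume one of the following.*

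- *(i) $\rho=\pi$, and every $\ell_i$ depends only on $\xi$.*
- *(ii) $\rho=10$, and $\ell_i$ depends only on $\xi$ for $i\in I_1$, and only on $(\xi,p_{I_1})$ for $i\in I_2$.*

*If $g>0$ whenever $\xi\ne0$ and $|p_i|\le\rho|\ell_i|$ for all $i$, then $g$ and the forms $|\ell_i|^2-p_i^2$ have no witness.*

*Proof.* Suppose a witness exists. Its $\xi$ component is not identically zero, since otherwise the constraints force $p=0$. Write $\xi=X\gamma$ with $\gamma$ standard. Append $\eta\xi$ to every $\ell_i$. By compactness, the hypothesis on $g$ survives for small $\eta>0$.

Minimize $\mathbb Eg$ over the covariances of $(\gamma,p)$ with $\gamma$ standard and $\mathbb Ep_i^2\le\mathbb E|\ell_i|^2$. This semidefinite program has a compact feasible set and a nonpositive value. Small independent $p_i$ give a strictly feasible point. Duality therefore gives $\mu_i\ge0$ and a symmetric $Y$ with $\operatorname{tr}Y\le0$ such that
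$$R(\gamma,p)=g+\sum_i\mu_i(p_i^2-|\ell_i|^2)-\gamma^\top Y\gamma$$
is positive semidefinite. An optimal Gaussian $(\gamma,p)$ lies in the kernel of $R$ almost surely. Whenever $\mu_i>0$, it satisfies $\mathbb Ep_i^2=\mathbb E|\ell_i|^2=:\sigma_i^2$.

Consider a random modification $\tilde p=p+n$, and write $\tilde\ell_i=\ell_i+m_i$ for the resulting values of the maps. For every $\kappa>0$,
$$R(\gamma,\tilde p)=R(0,n)\le(1+\kappa)R(0,n_{I_1},0)+(1+\kappa^{-1})R(0,0,n_{I_2}).$$
The form $g$ vanishes at both arguments on the right. Substituting the definition of $R$ gives
$$\begin{aligned}\mathbb Eg(\xi,\tilde p)\le{}&\sum_{I_1}\mu_i\,\mathbb E[\kappa n_i^2-2p_in_i]\\&+\sum_{I_2}\mu_i\,\mathbb E[\kappa^{-1}n_i^2-2p_in_i+2\ell_i^\top m_i-\kappa|m_i|^2].\end{aligned}\tag{7}$$

For $i\in I_1$, let $\tilde p_i$ be the point of $[-\rho|\ell_i|,\rho|\ell_i|]$ nearest to $(1+\kappa^{-1})p_i$. Then, for $i\in I_2$, let $\tilde p_i$ be the point of $[-\rho|\tilde\ell_i|,\rho|\tilde\ell_i|]$ nearest to $(1+\kappa)p_i$. By hypothesis, the left side of (7) is positive for every $\kappa$. We show that a weighted sum of right sides is nonpositive.

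*A clipping estimate.* For independent standard Gaussians $a,b$, polar coordinates give
$$e(\lambda):=\mathbb E(\lambda|a|-\rho|b|)_+^2=\frac2\pi\Big[(\lambda^2+\rho^2)\arctan\frac\lambda\rho-\lambda\rho\Big].$$
Correlation between $a$ and $b$ cannot increase this expectation, by Šidák's inequality and the identity
$$(\lambda|a|-\rho|b|)_+^2=2\iint_{0\le t\le u}\mathbf 1\{\rho|b|\le t\}\,\mathbf 1\{\lambda|a|>u\}\,dt\,du.$$
Moreover, $|\ell_i|^2/\sigma_i^2$ is a convex combination $\sum_jw_jb_j^2$ of squares of standard Gaussians, so $|\ell_i|/\sigma_i\ge\sum_jw_j|b_j|$. Convexity yields $\mathbb E(\lambda|p_i|-\rho|\ell_i|)_+^2\le\sigma_i^2e(\lambda)$.

Since $\kappa n^2-2pn=\kappa(n-p/\kappa)^2-p^2/\kappa$, each expectation in the first sum of (7) is at most $\sigma_i^2\alpha(\kappa)$, where
$$\alpha(\kappa)=\kappa\,e(1+\kappa^{-1})-\kappa^{-1}.$$

*Case (i).* Here $m_i=0$, so each expectation in the second sum is at most $\sigma_i^2\alpha(1/\kappa)$. For $\rho=\pi$, we have $\alpha(2)<0.38$ and $\alpha(1/2)<-0.42$. Adding (7) for $\kappa=2$ and $\kappa=1/2$ gives a contradiction.

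*Case (ii).* Let $\kappa\le\rho$ and put $u=\kappa|\tilde\ell_i|/(1+\kappa)$. Complete both squares in the second bracket of (7) and use the reverse triangle inequality. The bracket is at most
$$\frac{(1+\kappa)^2}{\kappa}\Big[(|p_i|-u)_+^2-(u-|\ell_i|)^2\Big]+\frac{|\ell_i|^2}{\kappa}-\kappa p_i^2.$$
For every $u\ge0$, the expression in square brackets is at most $(p_i^2-|\ell_i|^2)_+$.

For jointly Gaussian standard $a,b$, the variables $a-b$ and $a+b$ are independent. Hence $\mathbb E(a^2-b^2)_+=\frac12\mathbb E|a-b|\,\mathbb E|a+b|\le2/\pi$. By convexity, each expectation in the second sum is at most $\sigma_i^2\beta(\kappa)$, where
$$\beta(\kappa)=\frac{2(1+\kappa)^2}{\pi\kappa}+\frac1\kappa-\kappa.$$
For $\rho=10$,
$$\alpha(10)<0.47,\quad\alpha(1)<-0.66,\quad\beta(10)<-2.19,\quad\beta(1)<2.55.$$
Adding five times (7) at $\kappa=10$ to four times (7) at $\kappa=1$ gives a contradiction. ∎

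### C. Guarantees for the Two Tests

**Proposition 1.**

*(i) A quadratic barrier pair at level $\pi s$ for an enclosed model passes the enclosed test at level $s$.*

*(ii) A quadratic barrier pair at level $10s$ for the exact model passes the exact test at level $s$. Thus $s^\star\le10s_{\rm ex}$. Without disturbances, $10$ can be replaced by $\pi$.*

*Proof.* Put $g=-2x^\top P\dot x$, and regard each $d_j$ as a channel with $\ell_j=s\bar d_jP^{1/2}x/\varepsilon$. By Lemma 1, it suffices to exclude a witness.

(i) Each channel $i$ of $\Delta_h$ enters $g$ through one term $f_i(x)p_i$, with $f_i$ linear. Replace this term by $q_i(x,p_c)p_i'$, and give $p_i'$ the bound $s|f_i(x)|$.

At level $\pi s$, both terms have the pointwise minimum $-\pi s|f_i||q_i|$, so positivity is preserved. Under the mean square constraints at level $s$, both have the minimum expectation $-s(\mathbb Ef_i^2\,\mathbb Eq_i^2)^{1/2}$. A witness for the old form therefore gives one for the new form. All bounds now depend only on $x$, and the only products of channels pair $p_c$ with $p'$. Apply Lemma 2(i) with $\xi=x$ and the groups $p_c$ and $(p',d)$.

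(ii) By (2) and (4), we can write
$$x_p=x_p^0+\bar C^\top(A_az+B_ap_a),\qquad x_p^0\in\ker\bar C.$$
Put $\xi=(x_p^0,z,x_k)$. The map $(\xi,p_a)\mapsto(x,p_a)$ is a linear bijection. In the new variables, $q_a$ and $q_h$ depend only on $\xi$. Since $\bar A\bar C^\top=0$, the derivative $\dot x$ depends only on $(\xi,p_h,d)$. Thus $g$ has the form required in Lemma 2, with the groups $p_a$ and $(p_h,d)$. Only the disturbance bounds depend on $p_a$.

If $\xi\ne0$ and $p_a$ is admissible at level $10s$, then $x=(x_p^0+\bar C^\top\Theta_az,\,x_k)$ is nonzero because $\Theta_a$ is nonsingular. Condition (a) gives $g>0$, so Lemma 2(ii) applies. Without disturbances, Lemma 2(i) applies. ∎

## IV. Conservatism of the Inverse Enclosure

We next construct an enclosure from a solution of the exact test. It keeps the first-order part of the inverse and covers the remainder by rank-one terms.

**Proposition 2.** *If a pair passes the exact test at level $s$, then it passes the enclosed test at level $s/(10n_y^{1/4})$ for some enclosure valid at that level. Consequently,*
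$$s^\star\le100\,n_y^{1/4}s_{\rm enc}.$$

*Proof.* Rescale so that $s=1$ and the multipliers of the channels of $\Delta_a$ equal one. Put $B=A_a^{-1}B_a$, $C=C_aA_a^{-1}$ and $D=C_aA_a^{-1}B_a$, so that $q_a=C\bar Cx_p-Dp_a$. Evaluating (6) at $x=0$, $p_h=0$, $d=0$ shows that $\|D\|<1$.

Let $\Omega$ be any matrix with $\|\Omega\|\le1/2$, and set $p_a=\Omega C\bar Cx_p$. Then $|q_a|\ge|p_a|$. By (6), condition (a) holds for
$$\Theta_c=A_a^{-1}-B\Omega C,\qquad\|\Omega\|\le\tfrac12,\tag{8}$$
with $\Delta_h$ and $d$ at level one.

Let $r=n_y^{-1/4}/10$. At level $r$, the true inverse corresponds to
$$\Omega=(I+\Delta_aD)^{-1}\Delta_a=\Delta_a+\Omega',\qquad\|\Omega'\|\le\frac{r^2}{1-r}.$$
Let the columns of $U$ and $V$ be orthonormal bases of the ranges of $B^\top$ and $C$. Each basis has at most $n_y$ elements. Hence $B\Omega'C=BUWV^\top C$, where $W=U^\top\Omega'V$ satisfies
$$\|W\|_F\le\omega:=\sqrt{n_y}\,\frac{r^2}{1-r}\le\frac1{90}.$$

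For independent uniform sign vectors $\sigma,\tau$, consider the zonotope
$$\mathcal Z=\{\mathbb E[\delta(\sigma,\tau)\,\sigma\tau^\top]:|\delta(\sigma,\tau)|\le1\}.$$
Its generators have rank one, and its support function is $W\mapsto\mathbb E|\sigma^\top W\tau|$. Two applications of Khintchine's inequality place this function between $\|W\|_F/2$ and $\|W\|_F$. So $\mathcal Z$ lies between the Frobenius balls of radii $1/2$ and $1$. The family
$$A_a^{-1}-B(\Delta_a+2\omega U\mathcal ZV^\top)C,\qquad\|\Delta_a\|\le r,$$
with its coefficients scaled to $[-r,r]$, is therefore an enclosure valid at level $r$.

At level $\pi r<1$, this family still lies in (8), because $\pi(r+2\omega)<1/2$. Proposition 1(i) shows that the pair passes the enclosed test at level $r$. The last claim follows from Proposition 1(ii). ∎

This enclosure depends on the pair and may have exponentially many channels. Section VI-A shows that no enclosure of any size achieves a smaller exponent.

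## V. Conservatism for General Cascades

A constant bound does not follow from triangular structure alone. This section determines the loss when nothing else is assumed.

### A. Cascade Model

An *$N$-stage cascade* is a system
$$\dot x=Ax+Bp,\qquad q=Cx+Dp,\qquad p_i=\delta_iq_i,$$
whose channels are split into stages $I_1,\dots,I_N$, with $D_{ij}=0$ unless $j$ belongs to an earlier stage than $i$. When $\Theta_a$ is always unit lower triangular, the disturbance-free exact model is an $n_y$-stage cascade. To see this, group the channels of $\Delta_a$ by the last output that they read, and put $\Delta_h$ last.

Let $\vartheta_N$ be the infimum of the numbers $\vartheta$ with the following property. For every $N$-stage cascade and every $P\succ0$, condition (a) at level $\vartheta s$ implies that (6) can be made negative definite at level $s$.

Write $-2x^\top P\dot x=x^\top Gx+\sum_i(b_i^\top x)p_i$ with $G$ symmetric, and let $c_i^\top$ be the rows of $C$. For square matrices $\Delta_i$ of the size of $G$, define vectors stage by stage, and a matrix, by
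$$\mathbf q_i=c_i+\sum_jD_{ij}\mathbf p_j,\qquad\mathbf p_i=\Delta_i\mathbf q_i,\qquad\Psi(\Delta)=G+\sum_i\mathbf p_ib_i^\top.\tag{9}$$
Call the data *nonnegative* if $\operatorname{sym}\Psi\succeq0$ whenever $\Delta_i=\delta_iI$ with $|\delta_i|\le1$. A substitution $x=Xx'$ replaces $(G,b_i,c_i)$ by $(X^\top GX,X^\top b_i,X^\top c_i)$ and preserves nonnegativity.

Suppose (a) holds at level one and the test fails at level $r$. Write a witness as $x=X\gamma$, $p_i=\mathbf p_i^\top\gamma$, with $\gamma$ standard. Triangularity forces $X\ne0$. After substitution and scaling, we obtain nonnegative data with
$$\operatorname{tr}G=1,\qquad\|\Delta_i\|\le r,\qquad\operatorname{tr}\Psi(\Delta)\le0.\tag{10}$$

### B. Bounds Along Paths

The matrix $\Psi$ is affine in each stage. Expand it as $G+\sum_{S\ne\emptyset}\Psi_S$, where for $S=\{l_1<\dots<l_m\}$,
$$\Psi_S=\sum_{i_1\in I_{l_1},\dots,i_m\in I_{l_m}}\Delta_{i_m}D_{i_mi_{m-1}}\cdots D_{i_2i_1}\Delta_{i_1}c_{i_1}b_{i_m}^\top.$$

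**Lemma 3.** *For nonnegative data and $\|\Delta_i\|\le r$, we have $\|\Psi_S\|_*\le\kappa_mr^m\operatorname{tr}G$, where $m=|S|$, $\kappa_1=\pi/2$, and $\kappa_m=\pi K^{m-1}/(4-\pi)$ for $m\ge2$.*

*Proof.* By homogeneity, take $r=1$. An orthogonal matrix can be absorbed in the last stage of $S$, so it suffices to bound $\operatorname{tr}\Psi_S$.

For scalar parameters, multiply each stage $l$ by an independent random sign $t_l$. The nonnegative variable $x^\top\Psi x$ has mean $x^\top Gx$. Its product with $\prod_{l\in S}t_l$ has mean $x^\top\Psi_Sx$. Therefore
$$|x^\top\Psi_S(\delta)x|\le x^\top Gx\qquad\text{for }|\delta_i|\le1.\tag{11}$$
For $m=1$, this says $\sum_{i\in I_{l_1}}|b_i^\top x||c_i^\top x|\le x^\top Gx$. Averaging over a standard Gaussian $x$ proves the claim.

For $m\ge2$, take nonnegative weights $\alpha_i$ on the last stage of $S$ and $\beta_j$ on the first. Define
$$W(\alpha,\beta)=\sup\sum_{i,j}\alpha_i\beta_j\langle u_i,T_{ij}v_j\rangle,\qquad T_{ij}=\sum D_{i\,i_{m-1}}\Delta_{i_{m-1}}\cdots\Delta_{i_2}D_{i_2j}.$$
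The supremum is over all real Hilbert spaces, vectors in the unit ball and contractions $\Delta_i$. For $m=2$, $T_{ij}=D_{ij}I$. Grothendieck's inequality gives
$$\sum_i\alpha_i\Big|\sum_jD_{ij}y_j\Big|\le K\max_{\sigma_i=\pm1}\sum_j\Big|\sum_i\alpha_i\sigma_iD_{ij}\Big|\,|y_j|.$$
Apply this $m-1$ times, moving backward through $S$. It bounds $W$ by $K^{m-1}$ times the same supremum in dimension one. With (11), we obtain
$$W\big((|b_i^\top x|),(|c_j^\top x|)\big)\le K^{m-1}x^\top Gx.$$

For standard Gaussian $x$, write $|b_i^\top x|=|b_i|(\sqrt{2/\pi}+e_i)$ and $|c_j^\top x|=|c_j|(\sqrt{2/\pi}+f_j)$. The variables $e_i,f_j$ are centered and have variance at most $1-2/\pi$. Every configuration in the supremum then satisfies
$$\sum_{i,j}|b_i||c_j|\langle u_i,T_{ij}v_j\rangle\Big(\frac2\pi+\mathbb Ee_if_j\Big)\le K^{m-1}\operatorname{tr}G.$$
Put $W^*=W((|b_i|),(|c_j|))$, which is finite. The vectors $u_i\otimes e_i$, $v_j\otimes f_j$ and the contractions $\Delta_i\otimes I$ show that the covariance terms contribute at least $-(1-2/\pi)W^*$. Taking the supremum gives $(4/\pi-1)W^*\le K^{m-1}\operatorname{tr}G$. Finally, $\operatorname{tr}\Psi_S\le W^*$. ∎

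### C. Reduction to Bounded Dimension

**Lemma 4.** *Let $0<\theta<\theta'\le3\theta/2$, $\theta<\pi/2$ and $\eta>0$. There is an integer $L$, independent of $N$, with the following property. If nonnegative $N$-stage data satisfy (10) with $r=\theta/N$, then there are nonnegative $N$-stage data of size $L\times L$ with*
$$\operatorname{tr}G=1,\qquad\|\Delta_i\|\le r':=\theta'/N,\qquad\operatorname{tr}\Psi(\Delta)\le\eta.$$

*Proof.* Since $2rN\le\pi$, Lemma 3 gives an absolute constant $C_1$ such that $\mathbb E\sum(b_i^\top x)p_i<C_1$ for every Gaussian $(x,p)$ with $x$ standard and $\mathbb Ep_i^2\le4r^2\mathbb Eq_i^2$.

Apply Lemma 1 to the form $C_1|x|^2/\dim x-\sum(b_i^\top x)p_i$. As constraints, use $4r^2q_i^2-p_i^2$ and, with both signs, a basis of the traceless forms in $x$. There is no witness. Hence there are $\mu_i>0$ and $Y$ with $\operatorname{tr}Y=C_1$ such that
$$\sum_i(b_i^\top x)p_i+\sum_i\mu_i(4r^2q_i^2-p_i^2)\le x^\top Yx\qquad\text{for all }x,p.$$
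Write $\|a\|_\mu^2=\sum\mu_i|a_i|^2$. Substitute in turn $x=0$, then $p=0$, then $p_i=b_i^\top x/(2\mu_i)$, and take traces in the last two cases. This gives
$$\|Dp\|_\mu\le\frac{\|p\|_\mu}{2r},\qquad4r^2\|c\|_\mu^2\le C_1,\qquad\|b\|_{1/\mu}^2\le4C_1.$$
The vectors in (9) satisfy $\|\mathbf p\|_\mu\le r\|c\|_\mu+\|\mathbf p\|_\mu/2$, so $\|\mathbf p\|_\mu^2\le C_1$.

Let $\Pi$ have $L$ rows and independent $\mathcal N(0,1/L)$ entries. The data $(\Pi G\Pi^\top,\Pi b_i,\Pi c_i)$ are nonnegative. Put $e_i=\Pi\mathbf p_i$ if $|\Pi\mathbf p_i|>r'|\Pi\mathbf q_i|$, and $e_i=0$ otherwise. By the law of large numbers, the first case has probability at most some $\zeta_L\to0$ that depends only on $L$ and $\theta'/\theta$. Since $\mathbb E|\Pi a|^4\le3|a|^4$, we get $\mathbb E\|e\|_\mu^2\le C_1\sqrt{3\zeta_L}$.

Choose $\Delta_i'$ of norm at most $r'$ with $\Delta_i'\Pi\mathbf q_i=\Pi\mathbf p_i-e_i$. Let $\mathbf p'$ and $\Psi'$ be given by (9) for the new data. Then
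$$\Pi\mathbf p-\mathbf p'=e+\Delta'D(\Pi\mathbf p-\mathbf p'),$$
so $\|\Pi\mathbf p-\mathbf p'\|_\mu\le4\|e\|_\mu$. The map $\Pi$ preserves inner products in expectation. By Cauchy–Schwarz,
$$\mathbb E\operatorname{tr}\Psi'\le8C_1(3\zeta_L)^{1/4}\le\eta$$
for large $L$. Also $\operatorname{tr}(\Pi G\Pi^\top)$ is almost surely positive and has mean one. Some $\Pi$ therefore satisfies $\operatorname{tr}\Psi'\le\eta\operatorname{tr}(\Pi G\Pi^\top)$. Rescale to finish. ∎

### D. The Sharp Growth Rate

The next proof moves the nominal parameters of a few stages. After this move, every other stage acts almost as a single gain.

**Proposition 3.** *For every $N\ge1$,*
$$\frac1{\sin(\pi/2N)}\le\vartheta_N\le3N,\qquad\text{and}\qquad\lim_{N\to\infty}\frac{\vartheta_N}{N}=\frac2\pi.$$

*Proof.* The lower bound is the example in Section VI-B. For $r=1/(3N)$, Lemma 3 gives
$$\sum_{S\ne\emptyset}\frac{\|\Psi_S\|_*}{\operatorname{tr}G}\le\frac\pi6+\frac{\pi}{(4-\pi)K}\Big(e^{K/3}-1-\frac K3\Big)<0.98.$$
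This excludes (10) and proves $\vartheta_N\le3N$.

For the limit, fix $0<\theta<\pi/2$, and suppose (10) holds with $r=\theta/N$ for arbitrarily large $N$. Apply Lemma 4 with some $\theta'<\pi/2$ and a small $\eta$ chosen below. We write $C$ for absolute constants. The symbols $O$ and $o$ refer to $N\to\infty$ with $\eta$ and $L$ fixed, uniformly in the data and the stage.

*Step 1: Moving the nominal parameters.* For real $t=(t_i)$ with $|t_i|\le1/2$, let $\Psi^j(t)$ be (9) evaluated at $t_iI+\Delta_i$ in stages $1,\dots,j$ and at $t_iI$ in the others. Put $\tau(t)=\operatorname{tr}\Psi^0(t)$. This function is affine in each stage and nonnegative on the unit cube, so $\tau(t)\ge2^{-N}$. Define
$$M_j(t)=\frac{\Psi^j(t)-\operatorname{skew}\Psi^0(t)}{\tau(t)},\qquad j=0,\dots,N.$$
Then $M_0(t)\succeq0$ and $\operatorname{tr}M_0(t)=1$.

With $T=\operatorname{diag}(t)$, moving the nominal point to $t$ gives another $N$-stage cascade, with data
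$$\begin{gathered}G'=\operatorname{sym}\Psi^0(t),\qquad D'=(I-DT)^{-1}D,\\ c'=(I-DT)^{-1}c,\qquad b'=(I+TD')^\top b.\end{gathered}$$
Here $D$ and $T$ act on the channel index. The new cascade is nonnegative for parameters of size at most $1/2$. Apply Lemma 3 at that scale and sum over the sets $S$ with largest element $j$. This gives
$$\|M_j-M_{j-1}\|_F\le\sum_{m\ge1}\binom{N-1}{m-1}\kappa_m(2r')^m\le\frac CN,\qquad\|M_j\|_F\le C.\tag{12}$$

*Step 2: Choosing the nominal point.* Let $\#(t)$ count the stages on which $t$ is nonzero, and call the other stages *free*. Choose $t$ to maximize the upper semicontinuous function
$$J(t)=\frac1N\sum_{j=0}^N\|M_j(t)\|_F^2-\frac1\eta\operatorname{tr}M_N(t)-\frac{\#(t)}{\sqrt N}.$$
Since $J(t)\ge J(0)\ge-1$, (12) gives
$$\operatorname{tr}M_N(t)\le C\eta,\qquad\#(t)=O(\sqrt N).\tag{13}$$

Fix a free stage $l$. For $i\in I_l$, put $\lambda_i=\partial_i\tau/\tau$ and $Z_{j,i}=\partial_iM_j$, evaluated at $t$. Nonnegativity of $\tau$ on the unit cube gives $\sum_{I_l}|\lambda_i|\le1$.

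Let $h$ be supported on $I_l$ with $|h_i|\le1/2$, and put $Z_j(h)=\sum h_iZ_{j,i}$. Both $\tau$ and $\tau M_j$ are affine in $h$, so
$$M_j(t\pm h)=M_j(t)\pm\frac{Z_j(h)}{1\pm\lambda^\top h}.$$
Under the weights $(1\pm\lambda^\top h)/2$, these two matrices have mean $M_j(t)$ and variance at least $\|Z_j(h)\|_F^2$. Also $\#(t\pm h)\le\#(t)+1$. Maximality of $J$ therefore yields
$$\frac1N\sum_{j=0}^N\|Z_j(h)\|_F^2\le N^{-1/2}.$$
By (12), consecutive matrices $Z_j(h)$ differ by at most $C/N$. A small mean square then forces $\max_j\|Z_j(h)\|_F=o(1)$. Choosing the signs of $h$ separately for each of the $L^2$ matrix entries, we obtain
$$\max_j\sum_{i\in I_l}\|Z_{j,i}\|_F=o(1).\tag{14}$$

*Step 3: The action of a free stage.* From now on, write $b_i$ for $b_i'/\tau(t)$ and $c_i$ for $c_i'$. Let $\mathbf q_i$ be the vectors (9) of the moved cascade. For $i\in I_l$, differentiation gives $\lambda_i=b_i^\top c_i$ and
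$$\begin{aligned}Z_{0,i}&=\operatorname{sym}(c_ib_i^\top)-\lambda_iM_0,\\ Z_{l-1,i}&=\mathbf q_ib_i^\top-\operatorname{skew}(c_ib_i^\top)-\lambda_iM_{l-1}.\end{aligned}$$
The extreme eigenvalues of $\operatorname{sym}(c_ib_i^\top)$ are $(\lambda_i\pm|b_i||c_i|)/2$, whereas $\lambda_iM_0$ is semidefinite with the sign of $\lambda_i$. Hence $|b_i||c_i|-|\lambda_i|\le2\|Z_{0,i}\|_F$. Furthermore,
$$\|\operatorname{skew}(c_ib_i^\top)\|_F^2=\tfrac12\big(|b_i||c_i|-|\lambda_i|\big)\big(|b_i||c_i|+|\lambda_i|\big).$$
By Cauchy–Schwarz and (14), the norms of these skew parts sum to $o(1)$ over $I_l$. It follows that $\sum_{I_l}\|\mathbf q_ib_i^\top-\lambda_iM_{l-1}\|_F=o(1)$.

Since $M_l-M_{l-1}=\sum_{I_l}\Delta_i\mathbf q_ib_i^\top$, we conclude that
$$M_l=(I+\Gamma_l)M_{l-1}+o(1/N),\qquad\Gamma_l=\sum_{i\in I_l}\lambda_i\Delta_i,\qquad\|\Gamma_l\|\le r'.$$

*Step 4: Adding the angles.* Set $\Gamma_l=0$ at the stages that are not free. By (12) and (13), their increments total $o(1)$. All partial products of the factors $I+\Gamma_l$ have norm at most $e^{\theta'}$, so
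$$M_N=(I+\Gamma_N)\cdots(I+\Gamma_1)M_0+o(1).$$
Each factor turns a vector through at most $\arcsin r'$ and retains at least the fraction $1-r'$ of its length. Apply this to the eigenvectors of $M_0$. For large $N$,
$$\operatorname{tr}M_N\ge(1-r')^N\cos(N\arcsin r')-o(1)=e^{-\theta'}\cos\theta'-o(1).$$
This contradicts (13) when $C\eta<e^{-\theta'}\cos\theta'$. Thus $\vartheta_N\le N/\theta$ for all large $N$. Letting $\theta\uparrow\pi/2$ completes the proof. ∎

## VI. Case Studies and Benchmarking

The first example shows that the exponent in Proposition 2 is exact. The second supplies the lower bound in Proposition 3.

### A. A Plant on Which Every Enclosure Is Conservative

Let $m$ be a power of two, and let $H$ be an orthogonal $m\times m$ matrix with entries $\pm m^{-1/2}$. Take $n_y=3m$ states, inputs and outputs, with $\bar A=0$ and $\bar C=I$. Let $S_1$ and $S_3$ select the first and third blocks of $m$ coordinates. Set
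$$\Theta_u=I,\qquad\Theta_y=-F,\qquad F=I+S_1^\top S_3,\qquad\Theta_a=\begin{bmatrix}I&0&0\\-\Delta_1&I&0\\0&-\Delta_2H&I\end{bmatrix},$$
with $\Delta_1,\Delta_2$ diagonal. There is no measurement noise. The process disturbance has the componentwise bound $\bar w=\varepsilon/(4\sqrt{n_y})$, and the constraints are $|x_{p,i}|\le1$ and $|u_i|\le m^{-1/4}\bar w$. The plant is controllable and observable, and $\Theta_c$ is unit lower triangular, as in [1].

**Proposition 4.** *This plant has $s_{\rm ex}\ge1/4$ and $s_{\rm enc}\le3n_y^{-1/4}$. More strongly, for $s>3n_y^{-1/4}$, no enclosure valid at level $s$ admits a quadratic barrier pair at that level, whatever the controller order.*

*Proof.* For the exact test, use $u=0$, no controller states, $P=I$, $s=1/4$, $\mu_i=4$ and $\nu_j=16$. With $\hat p=(0,p_a)$, we have $x=z-\hat p$, $\hat p^\top Fz=\hat p^\top z$, $2z^\top Fz\ge|z|^2$ and $|q_a|\le|z|$. The disturbance terms in (6) satisfy
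$$2x^\top w+\tfrac1{16}|x|^2-16|w|^2\le\tfrac18|x|^2\le\tfrac14(|z|^2+|p_a|^2).$$
Hence (6) is at most $-\frac12|z|^2+2|z||p_a|-\frac{15}4|p_a|^2$. This is negative unless $z=p_a=0$, in which case (6) equals $-16|w|^2$. Condition (b) is immediate, so the pair passes.

Now consider an enclosure $\{I+\sum\delta_ib_ic_i^\top:|\delta_i|\le1\}$ valid at level $s$, with $s$ absorbed into its generators. Suppose it admits a quadratic barrier pair $(P,\Sigma_k)$ at that level. We may assume $s\ge m^{-1/4}$.

*The generators must be small.* Let $P_0$ be the Schur complement of the controller block of $P$. Given $x_p$ with $\|x_p\|_{P_0}=1$, choose $x_k$ to minimize $\|x\|_P$. Then $\|x\|_P=1$ and $Px=(P_0x_p,0)$. By (b), the disturbance $w=-u$ is admissible. Condition (a) gives $x_p^\top P_0F\Theta_cx_p>0$ throughout the enclosure.

Put $\tilde b_i=P_0^{1/2}Fb_i$ and $\tilde c_i=P_0^{-1/2}c_i$. For all $\gamma$,
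$$\sum_i|\tilde b_i^\top\gamma||\tilde c_i^\top\gamma|\le\gamma^\top P_0^{1/2}FP_0^{-1/2}\gamma.$$
Averaging over a standard Gaussian $\gamma$ yields
$$\sum_i|\tilde b_i||\tilde c_i|\le\frac\pi2\operatorname{tr}F=\frac{3\pi m}2.\tag{15}$$

*The generators must be large.* Put $U=P_0^{1/2}FS_3^\top$ and $V=P_0^{-1/2}S_1^\top$. Take polar decompositions $U=U_0U_1$ and $V=V_0V_1$, where $U_0,V_0$ have orthonormal columns and $U_1,V_1\succ0$. Since $V^\top U=I$, we have $\det U_1\det V_1\ge1$. The arithmetic–geometric mean inequality gives $\operatorname{tr}U_1\operatorname{tr}V_1\ge m^2$.

For independent uniform sign vectors $\sigma,\tau$, take $\Delta_2=s\operatorname{diag}\sigma$ and $\Delta_1=s\operatorname{diag}\tau$. Put $W=(\operatorname{diag}\sigma)H(\operatorname{diag}\tau)$. The lower left block of $\Theta_a^{-1}$ is $s^2W$. Validity of the enclosure gives
$$s^2UWV^\top+(\text{terms linear in }\sigma,\tau)=\sum_i\delta_i(\sigma,\tau)\,\tilde b_i\tilde c_i^\top,\qquad|\delta_i|\le1.$$
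Take the Frobenius inner product with $U_0WV_0^\top$ and average. The linear terms contribute zero. The entries of $W$ are uncorrelated with variance $1/m$, so the left side becomes
$$s^2\,\mathbb E\operatorname{tr}(W^\top U_1WV_1)=\frac{s^2}m\operatorname{tr}U_1\operatorname{tr}V_1\ge s^2m.$$
For the same reason, $\mathbb E|\tilde b_i^\top U_0WV_0^\top\tilde c_i|\le|\tilde b_i||\tilde c_i|/\sqrt m$. Thus $\sum|\tilde b_i||\tilde c_i|\ge s^2m^{3/2}$. Together with (15), this gives
$$s\le\sqrt{3\pi/2}\;m^{-1/4}<3n_y^{-1/4}.\qquad∎$$

### B. A Chain of Scalar Gains

Consider $\dot x=-\prod_{l=1}^N(1+\delta_l)\,x$. It is the cascade with $q_l=x+p_1+\dots+p_{l-1}$ and $\dot x=-(x+p_1+\dots+p_N)$. Condition (a) holds at every level below one.

Put $\varphi=\pi/(2N)$, and let $y_l\in\mathbb R^2$ have length $\cos^l\varphi$ and argument $l\varphi$. Then $|y_l-y_{l-1}|=|y_{l-1}|\sin\varphi$ and $y_0^\top y_N=0$. For a standard Gaussian $\gamma$, the variables $x=y_0^\top\gamma$ and $p_l=(y_l-y_{l-1})^\top\gamma$ form a witness at level $\sin\varphi$, for every $P>0$. Hence $\vartheta_N\ge1/\sin(\pi/2N)$.

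### C. Benchmarking Analysis

Propositions 2 and 4 show that the worst case of $s^\star/s_{\rm enc}$ grows with exponent exactly $1/4$ in $n_y$. The separation is asymptotic, and its constants are not optimized. The composite barrier functions of [1] do not avoid it, because they are assembled from quadratic barrier functions for the enclosed model.

The constants in Proposition 1 cannot be reduced below $\pi/2$, by a planar form of the known matrix cube example. Take two states and two outputs, $\Theta_a=I$, $u=0$, no disturbance, $P=I$, and $\Theta_y=-I+m^{-1}\sum_{j=1}^m\delta_jb_jc_j^\top$. Here $c_j$ is the unit vector at angle $\pi j/m$, and $b_j$ is a unit vector perpendicular to it. The average of $|b_j^\top x||c_j^\top x|$ tends uniformly to $1/\pi$ on the unit circle. So (a) holds at any fixed level below $\pi$ once $m$ is large. At level $2$, a standard Gaussian $x$ with $p_j=2b_j^\top x$ is a witness. We have not determined the optimal constants in the intervals $[\pi/2,\pi]$ and $[\pi/2,10]$.

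These results compare the existence of certificates. They do not make the joint search over multipliers and controllers convex, and they do not bound the gain from nonlinear controllers or general nonquadratic barrier functions.

## VII. Conclusion

Among quadratic barrier pairs with strictly proper linear controllers, the only dimension-dependent loss in the safety test of [1] comes from enclosing the inverse output matrix. For the best centered diagonal enclosure, the worst-case loss has exponent $1/4$ in the number of outputs. Keeping the inverse exact removes this loss, and no other test within the same class can then improve the margin by more than a factor $10$.

The constant bound uses the output injection form, which turns the product and the inverse into a form that is affine in each of two groups of channels. For general disturbance-free cascades of $N$ uncertain stages and a fixed quadratic barrier function, diagonal multipliers lose $(2/\pi+o(1))N$ in the worst case. A chain of scalar gains is asymptotically the worst example.
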